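\documentclass[12pt]{article}
\usepackage{amsfonts,amsthm,amsmath,amssymb,times,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\T}{{\mathbb T}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\E}{{\mathbb E}}
\renewcommand{\P}{{\mathbb P}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\fs}{{\mathfrak s}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lmax}{\lambda_{\rm max}}
\newcommand{\htop}{h_{\rm top}}
\newcommand{\hgt}{\operatorname{ht}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\pf}[1][Proof]{\noindent{\bf #1:} }
\newcommand{\epf}{\hfill$\square$\bigskip}

\title{Feedback Loops and Topological Chaos\\ in Noise-Driven Oscillator Networks}
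\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which wiring diagrams allow a network of pulse-coupled phase oscillators to respond in exponentially many ways to a single stimulus. In the model of Lin, Shea-Brown and Young, suppose that each oscillator receives an independent white noise of nonzero amplitude. We prove that, as the initial condition varies, the number of distinguishable spike trains at a site almost surely grows exponentially in time if and only if the site lies on or downstream from a directed cycle. This holds for all coupling strengths and all positive frequencies. In particular, the network has positive topological entropy exactly when it has a cycle, whatever the sign of its top Lyapunov exponent. The same condition decides whether the mean sensitivity to initial conditions grows exponentially, and whether the sensitive initial conditions have codimension less than one. The results for cycles also cover the two-cell loop with a single input. They rest on a general criterion, by which every stochastic flow on $\T^N$, $N\ge2$, with bracket-generating two-point noise has positive topological entropy.
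\end{abstract}

\begin{small}
\tableofcontents
\end{small}

\section*{Introduction}
\addcontentsline{toc}{section}{Introduction}

A network is reliable if its response to a stimulus does not depend, after a transient, on the state in which the stimulus finds it. Lin, Shea-Brown and Young \cite{LSY1,LSY2} asked how this property depends on architecture, for networks of pulse-coupled phase oscillators driven by white noise. The main theorem of \cite{LSY2} says that a network without directed cycles has top Lyapunov exponent $\lmax\le0$, provided its stationary measure has a density. That paper goes on to ask which modules produce unreliability, and which sites it then reaches. At the level of Lyapunov exponents the wiring alone cannot answer these questions: in simulations, the two-cell loop already shows both signs of $\lmax$.

We show that the wiring gives a complete answer once the responses from {\it all} initial conditions are counted. Fix a typical stimulus and a site, and ask how many distinguishable spike trains can appear there up to time $T$. Suppose that every oscillator receives an independent stimulus, however weak. Then this number grows exponentially if the site is on or downstream from a cycle, and subexponentially if it is not. The values of the parameters play no role. Thus every feedback loop produces topological entropy, in whatever network of this kind it is embedded, and the entropy is visible at every site downstream. Some oscillators may be left undriven, as in the two-cell system of \cite{LSY1}; the exact assumption is in Sect.~1.1.

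The result has most to say when $\lmax<0$. Almost all initial conditions then fall into random sinks, and the entropy is carried by the exceptional ones. We show that feedback also makes the exceptional set large. In a network of $N$ independently driven oscillators, the initial conditions at which the response is sensitive have dimension greater than $N-1$ if there is a cycle, and at most $N-1$ if there is none.

The main argument, in Sect.~2, concerns general stochastic flows on tori. Lift the flow to $\R^N$. If any two points half a turn apart can overtake one another, then a curve that spans many turns tends to span more. When its span has doubled it can be cut into two curves of the original span, which suggests a branching process. The difficulty is that all the pieces are driven by the same noise, so that they may all shrink at once. We deal with this by a renormalization in which older pieces are given time to become longer, and hence harder to destroy. Sect.~3 shows that a feedback loop makes overtaking possible. Acyclic networks are treated in Sect.~4, and examples in Sect.~5.

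We mention the closest earlier work. If $\lmax>0$ and the stationary measure has a density, positive entropy follows from the formula of Ledrappier and Young \cite{LY}. If $\lmax<0$, the sample measures are atomic \cite{LeJan} and carry no entropy, and we know of no earlier general criterion for positive topological entropy of stochastic flows in that regime. The linear spreading of sets under stochastic flows was proved by Cranston, Scheutzow and Steinsaltz \cite{CSS,SS}, and Lemma~\ref{l.grow} adapts their method of repeatedly switching to a better placed point. Dolgopyat, Kaloshin and Koralov \cite{DKK} proved a shape theorem for periodic incompressible flows in the plane, using $\lmax>0$. That a spread of rotation vectors can force entropy goes back to Llibre and MacKay \cite{LM}, for homeomorphisms of $\T^2$. See \cite{BHMMW} for the relation to the fine curve graph, \cite{FT} for rotation sets of random maps of $\T^2$, and \cite{LLR} for entropy of random circle endomorphisms. Those works use the topology of dimensions one and two; our argument works in every dimension. Fractal basin boundaries as an obstacle to prediction were introduced in \cite{GMOY}, and basins in stable spiking networks are studied numerically in \cite{MW}.

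%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Model and main results}

\subsection{Driven networks of phase oscillators}

The model of \cite{LSY2} is the following equation on $\T^N=\R^N/\Z^N$:
\begin{equation}\label{model}
d\theta_i=\Big(\omega_i+z(\theta_i)\sum_{j\ne i}a_{ji}\,g(\theta_j)\Big)dt+\eps_i\,z(\theta_i)\circ dW_i ,\qquad i=1,\dots,N .
\end{equation}
Here $\omega_i>0$, $a_{ji}\in\R$, and $z(\theta)=\frac1{2\pi}(1-\cos2\pi\theta)$. The pulse $g\ge0$ is smooth, is not identically zero, and vanishes outside $(-b,b)$ for some $b<\frac12$. The stimuli $W_i$ are independent Brownian motions. As in \cite[Sect.~2.2]{LSY1}, the equation is read in the sense of Stratonovich.

The wiring graph has an edge $j\to i$ when $a_{ji}\neq0$. Let $U(i)$ consist of $i$ and all sites from which there is a directed path to $i$. These sites form a closed subsystem of (\ref{model}). We say that $i$ is {\it downstream from a cycle} if $U(i)$ contains a directed cycle; this includes the case in which $i$ lies on one. Site $i$ is {\it driven} if $\eps_i\ne0$. Our assumption on the stimuli is:

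\medskip
\noindent{\bf (A)} {\it Each undriven site receives an edge from a driven site, no edge joins two undriven sites, and the undriven sites have distinct frequencies.}

\medskip
This holds whenever all sites are driven. It also holds for the two-cell loop with a stimulus at one cell only.

\subsection{Counting responses}

Let $F_{s,t}$ be the stochastic flow, lifted to $\R^N$, so that $F_{s,t}(x+k)=F_{s,t}(x)+k$ for $k\in\Z^N$. We write $F_t=F_{0,t}$, and $F^i_t$ for its $i$th coordinate. Distances are measured in the maximum norm. For $T\le\infty$, put
$$
d^i_T(x,y)=\sup_{0\le t\le T}|F^i_t(x)-F^i_t(y)| .
$$
Oscillator $i$ spikes when its lifted phase crosses an integer, which it can do only upward. For $x\in[0,1)^N$, its {\it spike count} at time $t$ is therefore $\lfloor F^i_t(x)\rfloor$.

\begin{definition} Fix a realization of the stimuli and a site $i$.
\begin{itemize}
\item[(a)] For an integer $M\ge2$, the {\em number of responses} $R_i(T,M)$ is the largest number of initial conditions in $[0,1)^N$ such that, for any two of them, the spike counts at site $i$ differ by at least $M$ at some time $t\le T$.
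\item[(b)] The {\em mean sensitivity} is $G_i(T)=\int_{\T^N}\max_{t\le T}|\nabla F^i_t(x)|\,dx$.
\item[(c)] The {\em sensitive set} $\Sigma_i$ is the closed set of points all of whose neighborhoods have $d^i_\infty$-diameter greater than $1$. We regard it as a subset of $\T^N$.
\end{itemize}
\end{definition}

Let $\Cov(T,\delta)$ be the least number of sets needed to cover $\T^N$, if the images of each set at all times $t\le T$ must have diameter at most $\delta$ in $\T^N$. By the subadditive ergodic theorem, $\frac1T\log\Cov(T,\delta)$ converges almost surely to a constant. The limit of this constant as $\delta\to0$ is the {\it topological entropy} $\htop$. If two orbits stay within $\frac14$ of each other on the torus, and start with $x_i$ in the same half of $[0,1)$, then their lifted $i$th coordinates stay within $\frac14$. Hence
\begin{equation}\label{RCov}
R_i(T,M)\le2\Cov(T,\tfrac14).
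\end{equation}
These definitions make sense for any stochastic flow on $\T^N$.

\subsection{Statement of results}

\begin{theorem}\label{t.count}
Consider a network (\ref{model}) satisfying {\rm(A)}, a site $i$, and an integer $M\ge2$.
\begin{itemize}
\item[(a)] If $i$ is downstream from a cycle, there is a constant $\kappa>0$ such that almost surely $R_i(T,M)\ge e^{\kappa T}$ for all large $T$.
\item[(b)] Otherwise, almost surely $\log R_i(T,M)=o(T)$.
\end{itemize}
Moreover, $\htop>0$ if and only if the wiring graph has a directed cycle.
\end{theorem}

\begin{theorem}\label{t.sens}
Consider a network (\ref{model}) and a site $i$.
\begin{itemize}
\item[(a)] If {\rm(A)} holds and $i$ is downstream from a cycle, there is a constant $\kappa>0$ such that almost surely
$$
G_i(T)\ge e^{\kappa T}\ \text{ for all large }T,\qquad \dim_H\Sigma_i\ge N-1+\kappa .
$$
\item[(b)] Suppose that $i$ is not downstream from a cycle and that all sites of $U(i)$ are driven. Let $m(i)$ be the number of edges in the longest path ending at $i$. Then
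$$
\E\,G_i(T)\le C\,T^{m(i)+1}\ \text{ for }T\ge1,\qquad \overline{\dim}_B\,\Sigma_i\le N-1\ \text{ almost surely}.
$$
\end{itemize}
\end{theorem}

Here $\dim_H$ and $\overline\dim_B$ are Hausdorff and upper box dimension. The dimension bounds say how precisely a network must be prepared. The fraction of initial conditions within $\delta$ of $\Sigma_i$ is at least $\delta^{1-\kappa+o(1)}$ in case (a), and at most $\delta^{1-o(1)}$ in case (b).

Throughout, $C$ and $c$ denote positive nonrandom constants that may change from line to line.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Entropy of stochastic flows on tori}

\subsection{A criterion for positive entropy}

In this section, $F_t$ is the lifted flow of an arbitrary equation
\begin{equation}\label{sde}
dx=X_0(x)\,dt+\sum_{k=1}^rX_k(x)\circ dW_k
\end{equation}
with smooth vector fields on $\T^N$. A {\it control map} is the lifted time-$t$ map, for some $t>0$, of $\dot x=X_0+\sum u_k(t)X_k$ with piecewise constant $u_k$. Let $\cS$ be the closure, in the uniform norm, of the set of control maps followed by integer translations. It is a semigroup.

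We use two standard facts about stochastic flows \cite[Chaps.~4 and 5]{Kun}. The first is the support theorem: for $\phi\in\cS$ and $\eta>0$, there are $t>0$ and $k\in\Z^N$ such that $\sup_x|F_t(x)-\phi(x)-k|<\eta$ with positive probability. The second is that the $C^2$ bounds of the flow over a bounded time interval have moments of all orders. In particular this is true of
$$
L_{s,t}=\sup_{s\le u\le t}\operatorname{Lip}(F_{s,u})\ \ge1 .
$$

Fix a coordinate $j$. Our hypotheses are:

\medskip
\noindent{\bf (H1)} {\it Every $\cS$-orbit is dense in $\T^N$. At some point, $\R^N$ is spanned by the smallest Lie algebra that contains $X_1,\dots,X_r$ and is stable under $[X_0,\cdot\,]$.}

\medskip
\noindent{\bf (H2)} {\it If $x,y\in\R^N$ and $x_j-y_j\in\frac12+\Z$, then $\sup_{\phi\in\cS}\,(\phi^j(y)-\phi^j(x))=\infty$.}

\begin{theorem}\label{t.general}
Assume {\rm(H1)} and {\rm(H2)}. Then $\htop>0$. There is also $\kappa>0$ such that, for each segment $\sigma=x+[0,1]e_j$, almost surely the length of $F_n\sigma$ is at least $e^{\kappa n}$ for all large integers $n$.
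\end{theorem}

\begin{corollary}\label{c.twopoint}
Let $N\ge2$. Suppose that the fields $(X_k(x),X_k(y))$, $1\le k\le r$, and their iterated brackets span $\R^{2N}$ at every pair of distinct points of $\T^N$. Then $\htop>0$, whatever the drift $X_0$.
\end{corollary}

\pf Large controls applied for short times show that the flow maps of $\pm X_k$ belong to $\cS$. The manifold $\{(x,y)\in\R^{2N}:x-y\notin\Z^N\}$ is connected, because $N\ge2$. By the Chow--Rashevskii theorem, the flows of a bracket-generating family generate a group acting transitively on it. This gives (H1) and (H2). \epf

On the circle (H2) always fails, since the flow preserves order. We assume (H1) and (H2) for the rest of Sect.~2.

\subsection{Tall arcs become taller}

We first correct the $j$th phase so that every point has the same expected speed.

\begin{lemma}\label{l.mart}
There are a number $\rho$ and a continuous periodic function $\chi$ such that, with $\psi(x)=x_j+\chi(x)$, the process $\psi(F_tx)-\rho t$ is a martingale for every $x$.
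\end{lemma}

\pf Let $\cL$ be the generator of (\ref{sde}) on $\T^N$, let $P_t$ be its semigroup, and let $Q=\int_0^\infty e^{-t}P_t\,dt$. For a nonempty open set $V$, the function $Q(\cdot,V)$ is lower semicontinuous, and it is positive by (H1) and the support theorem. It is therefore bounded away from zero.

Let $O$ be an open set on which the bracket condition holds. Off the diagonal, the measure $dx\,Q(x,dy)$ is annihilated by $\cL_x+\cL_y^*-2$. This operator satisfies H\"ormander's bracket condition on $O\times O$, so it is hypoelliptic there \cite{Hor}. Hence the measure has a smooth density on $O\times O$ minus the diagonal, and this density is not identically zero by the previous paragraph. We obtain nonempty open sets $V_1,V_2$ with $Q(x,\cdot)\ge c\,{\rm Leb}|_{V_2}$ for almost every $x\in V_1$, and so for every $x\in V_1$ by the Feller property. Thus $Q^2(x,\cdot)\ge c\,{\rm Leb}|_{V_2}$ for all $x$, which is Doeblin's condition.

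Let $\beta=\cL x_j$, a periodic function. Then $Q^n\beta$ converges to a constant $\rho$, uniformly and exponentially fast. Put $\chi=\sum_{n\ge1}Q^n(\beta-\rho)$. Since $\chi=Q(\chi+\beta-\rho)$, the function $\chi$ is in the domain of $\cL$, and $\cL\chi=\rho-\beta$. Dynkin's formula gives the result. \epf

An {\it arc} is a continuous map of a compact interval into $\R^N$, and a {\it subarc} is a restriction to a compact subinterval. The {\it height} of an arc is
$$
\hgt(\gamma)=\max_\gamma\psi-\min_\gamma\psi .
$$
Put $K_*=1+2\|\chi\|_\infty$. On an arc of height at least $K_*$, the coordinate $x_j$ ranges over an interval of length at least $1$.

\begin{lemma}\label{l.grow}
There is a constant $C_1$ such that, whenever $K'\ge K>0$, $\hgt(\gamma)>K$ and $t\ge C_1K'$,
$$
\P\big(\hgt(F_t\gamma)\le K'\big)\le C_1/K .
$$
\end{lemma}

\pf For pairs with $|x_j-y_j|=\frac12$, let
$$
\Gamma_t(x,y)=\E\big(\psi(F_ty)-\psi(F_tx)\big)^+ .
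$$
This is continuous in $(x,y)$. It is unchanged by integer translations of $x$ and $y$ that preserve $x_j-y_j$, so the pairs may be taken from a compact set. It is nondecreasing in $t$ by Lemma~\ref{l.mart}, and for each pair it is positive for some $t$ by (H2). Hence there are $\tau,c_0>0$ such that $\Gamma_\tau\ge2c_0$ for all pairs.

Suppose $\hgt(\gamma)\ge K_*$. Let $x$ and $x'$ be the first points of $\gamma$ at which $\psi$ is largest and smallest, and let $y$ be the first point of $\gamma$ with $|x_j-y_j|=\frac12$. Then $\hgt(F_\tau\gamma)\ge\hgt(\gamma)+\xi$, where
$$
\xi=\max\{\psi(F_\tau x),\psi(F_\tau y)\}-\psi(F_\tau x')-\hgt(\gamma).
$$
By Lemma~\ref{l.mart}, $\E\xi=\Gamma_\tau(x,y)\ge2c_0$. Also $\E\xi^2\le C$, since $|\psi(x)-\psi(y)|\le K_*$ and the displacement of a point in time $\tau$ is bounded in $L^2$.

By enlarging $C_1$ we may assume $K\ge2K_*$. Let $H_n=\hgt(F_{n\tau}\gamma)$. If $H_n\ge K_*$, define $\xi_n$ as above from the arc $F_{n\tau}\gamma$; otherwise put $\xi_n=2c_0$. Let $Y_n$ be the martingale obtained from $\xi_0+\dots+\xi_{n-1}$ by subtracting the conditional means. The H\'ajek--R\'enyi inequality gives
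$$
\P\big(|Y_n|\ge\tfrac K2+c_0n\text{ for some }n\big)\le\sum_{n\ge1}\frac{C}{(K/2+c_0n)^2}\le\frac CK .
$$
Outside this event, induction on $n$ shows that $H_n\ge H_0+2c_0n+Y_n>\frac K2+c_0n\ge K_*$ for all $n$. If $C_1$ is large, this gives $H_n>2K'$ for $n=\lfloor t/\tau\rfloor$. Finally, follow the two extreme points of $F_{n\tau}\gamma$ up to time $t$. By Chebyshev's inequality, the difference of their values of $\psi$ drops by $K'$ or more with probability at most $C/K'^2$. \epf

\subsection{Branching under a common noise}

Fix a coordinate $i$, possibly equal to $j$, and a number $M\ge1$. Height is always measured in coordinate $j$, and responses are compared in coordinate $i$.

\begin{definition}
A {\em $(t,K)$-family} in an arc $\gamma$ is a finite set of subarcs such that $\hgt(F_t\alpha)>K$ for each member $\alpha$, and $d^i_t(x,y)>M$ whenever $x$ and $y$ lie on different members.
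\end{definition}

The conditions are open, so the members may be taken to have rational parameter endpoints. When a family has to be chosen, we take the first suitable one in a fixed enumeration; this makes all choices measurable. A nonempty family exists exactly when $\hgt(F_t\gamma)>K$.

Families can be concatenated. Given a $(t,K)$-family, choose in the image of each member a $(t',K')$-family for the flow that starts at time $t$. Together, their preimages form a $(t+t',K')$-family in $\gamma$.

To start the construction we need one branching event of positive probability:

\medskip
\noindent{\bf (H3)} {\it For every $M\ge1$ and every sufficiently large $K$, there are $q>0$ and $t_*$ with the following property. For each arc $\gamma$ of height greater than $K$ there is a nonrandom $t\le t_*$ such that, with probability at least $q$, $\gamma$ contains a $(t,K)$-family with two members.}

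\medskip
For $i=j$ this is automatic. Take $K\ge2C_1$, $K'=2K+M+K_*+2$ and $t=C_1K'$. With probability at least $\frac12$, the interval $\psi(F_t\gamma)$ is longer than $K'$. Choose two subarcs whose images under $\psi\circ F_t$ are its top and bottom subintervals of length $K+1$. At time $t$, the $j$th coordinates of these two subarcs differ by more than $M$.

Assume (H3), and fix $K\ge\max(4C_1,K_*)$ for which it holds. Define the scales
$$
K_\ell=K(\ell+1)^3,\qquad p_\ell=C_1/K_\ell,\qquad t_0=t_*+C_1K_0,\qquad t_{\ell+1}=2t_\ell+C_1K_{\ell+1}.
$$
Then $t_\ell\ge C_1K_\ell$ and $t_02^\ell\le t_\ell\le C2^\ell$. Let $n_\ell(\gamma)$ be the largest size, not exceeding $2^{2^\ell}$, of a $(t_\ell,K_\ell)$-family in $\gamma$. We write $\lg n=\log_2\max(n,1)$.

\begin{lemma}\label{l.renorm}
There is $u\in(0,1]$ such that $\E\lg n_\ell(\gamma)\ge u2^\ell$ for all $\ell\ge0$ and all arcs with $\hgt(\gamma)>K_\ell$.
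\end{lemma}

\pf We use two elementary inequalities. First, suppose that each of $n$ objects is retained with probability at least $1-p$, with arbitrary dependence, and that $n'$ are retained. Then
\begin{equation}\label{thin}
\E\lg n'\ge(1-2p)\lg n .
\end{equation}
Indeed, for $n\ge2$ concavity gives $\lg n'\ge\frac{n'-1}{n-1}\lg n$, which also holds when $n'=0$, and the fraction has mean at least $1-\frac{pn}{n-1}$. Second, if $n'$ of the integers $m_1,\dots,m_n\ge0$ are nonzero, the inequality of arithmetic and geometric means gives
\begin{equation}\label{amgm}
\lg\sum_am_a\ \ge\ \lg n'+\frac1n\sum_a\lg m_a .
\end{equation}

Let $u_\ell$ be the infimum of $\E\lg n_\ell(\gamma)$ over arcs of height greater than $K_\ell$. By Lemma~\ref{l.grow}, the two subarcs given by (H3) both have height greater than $K_0$ at time $t_0$ with conditional probability at least $1-2p_0\ge\frac12$. Hence $u_0\ge q/2$.

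Now let $\hgt(\gamma)>K_{\ell+1}$. Choose a $(t_\ell,K_\ell)$-family with $n=n_\ell(\gamma)$ members. By Lemma~\ref{l.grow}, $\P(n\ge1)\ge1-p_\ell$. Let $m_a$ be the value of $n_\ell$ for the image of the $a$th member and the flow that starts at time $t_\ell$. Given the noise up to time $t_\ell$, each $m_a$ is nonzero with probability at least $1-p_\ell$, and $\lg m_a$ has mean at least $u_\ell$. By (\ref{thin}) and (\ref{amgm}),
$$
\E\lg\sum_am_a\ \ge\ (1-2p_\ell)\,\E\lg n+u_\ell\,\P(n\ge1)\ \ge\ 2(1-2p_\ell)\,u_\ell .
$$
Concatenation gives a $(2t_\ell,K_\ell)$-family of size $\sum m_a\le2^{2^{\ell+1}}$. Wait a further time $C_1K_{\ell+1}$, and retain the members whose height then exceeds $K_{\ell+1}$. They form a $(t_{\ell+1},K_{\ell+1})$-family. By Lemma~\ref{l.grow} and (\ref{thin}),
$$
u_{\ell+1}\ge2(1-2p_\ell)^2\,u_\ell .
$$
Since $p_\ell\le\frac14$ and $\sum p_\ell<\infty$, we may take $u=\frac q2\prod_\ell(1-2p_\ell)^2$. \epf

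\noindent{\bf Remark:} No independence between different members was used. The loss at scale $\ell$ is only of order $p_\ell$, because an arc that stays tall is itself a family of size one, even when all the branching inside it at smaller scales has failed.

\subsection{A measure on the initial conditions}

We now pass from expectations to almost sure statements, by following a random branch.

\begin{proposition}\label{p.measure}
Assume {\rm(H1)--(H3)} and fix $M\ge1$. There is $\kappa>0$ such that, for each segment $\sigma=x+[0,1]e_j$, the following hold almost surely.
\begin{itemize}
\item[(a)] There are a nonzero finite measure $\nu$ on $\sigma$ and a time $T_*$ such that, for $\nu$-a.e.\ $y$ and all $T\ge T_*$,
$$
\nu\{y':d^i_T(y,y')\le M\}\le e^{-\kappa T}.
$$
\item[(b)] The length of $F_n\sigma$ is at least $e^{\kappa n}$ for all large integers $n$.
\end{itemize}
\end{proposition}

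\pf Fix $\ell_0\ge1$, and let $\zeta$ be the first time at which $\hgt(F_t\sigma)\ge K_{\ell_0}+1$. We claim that $\zeta<\infty$ almost surely. The arc $F_t\sigma$ always joins a point to its translate by $e_j$, so it contains two points whose $j$th coordinates differ by $\frac12$. By (H2), the support theorem and compactness, such a pair becomes separated by more than $K_{\ell_0}+1$ in $\psi$ within a bounded time, with probability bounded below. Repeated trials prove the claim.

Starting at time $\zeta$ from the arc $F_\zeta\sigma$, we go through the levels $\ell=\ell_0,\ell_0+1,\dots$. Level $\ell$ consists of $\ell$ {\it stages} of duration $t_\ell$, followed by a {\it pause} of duration $C_1K_{\ell+1}$. In each stage, take a $(t_\ell,K_\ell)$-family of size $n_\ell$ in the current arc. Pick one member uniformly, using randomness independent of the noise, and make its image the current arc. During a pause the current arc is carried by the flow.

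We say that the construction {\it fails} if one of the following occurs:
\begin{itemize}
\item[(i)] a family is empty;
\item[(ii)] the height after the pause of level $\ell$ is at most $K_{\ell+1}$;
\item[(iii)] the sum of $\lg n_\ell$ over the stages of level $\ell$ is less than $u\ell2^{\ell-1}$.
\end{itemize}
By Lemma~\ref{l.grow}, a first failure of type (i) or (ii) occurs at level $\ell$ with probability at most $(\ell+1)p_\ell$. In each stage, $2^{-\ell}\lg n_\ell$ lies in $[0,1]$ and has conditional mean at least $u$, by Lemma~\ref{l.renorm}; we define it to be $1$ after a failure. By the Azuma--Hoeffding inequality, a first failure of type (iii) occurs at level $\ell$ with probability at most $e^{-u^2\ell/2}$. Both bounds are summable in $\ell$. So the probability of failure tends to $0$ as $\ell_0\to\infty$.

If there is no failure, the chosen arcs pull back to nested compact subintervals of $\sigma$. Let $y_*$ be the first point of their intersection, and define
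$$
\nu(B)=\P(\text{no failure, and }y_*\in B\mid W).
$$
Then $\P(\nu=0)$ is at most the probability of failure. It therefore suffices to prove (a) and (b) when $\nu\neq0$, with $\kappa$ independent of $\ell_0$.

Given the noise $W$, the possible choices form a fixed tree. Let $T_\ell$ be the time at which level $\ell$ ends, so that $c\ell2^\ell\le T_\ell-\zeta\le C\ell2^\ell$. A branch that has not failed by time $T_\ell$ is picked with probability at most $2^{-u\ell2^{\ell-1}}$, by (iii). For a suitable $\kappa>0$ and all large $\ell$, this is at most $e^{-\kappa T_{\ell+1}}$. Points on two branches that part before time $T_\ell$ are at $d^i_{T_\ell}$-distance greater than $M$. Applying this for $T_\ell\le T\le T_{\ell+1}$ proves (a).

Let $t$ be a large time at which a stage or a pause ends. The arcs that can be current at time $t$ without failure are disjoint, and each has length at least $1$. The preimage of each has $\nu$-measure at most $e^{-\kappa t}$. So $F_t\sigma$ has length at least $\nu(\sigma)e^{\kappa t}$. Given a large integer $n$, the first such time $t\ge n$ satisfies $t-n=o(n)$. Then $\log L_{n,t}=o(n)$, by the law of large numbers for the variables $\log L_{m,m+1}$. This proves (b), with a smaller $\kappa$. \epf

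\begin{proposition}\label{p.conseq}
Assume {\rm(H1)--(H3)}. Then the lower bounds of Theorems~\ref{t.count}(a) and~\ref{t.sens}(a) hold for coordinate $i$, and $\htop>0$.
\end{proposition}

\pf Among the points that satisfy the bound in Proposition~\ref{p.measure}(a), take a maximal set with mutual $d^i_T$-distances greater than $M$. The balls of $d^i_T$-radius $M$ around them cover $\nu$-almost all of $\sigma$, so there are at least $\nu(\sigma)e^{\kappa T}$ of them. Taking $\sigma=[0,1]e_j$, and discarding the endpoint if necessary, gives the bound on $R_i(T,M)$ with a smaller $\kappa$. Then $\htop>0$ by (\ref{RCov}).

Adding the $d_T^i$-distances between consecutive points of this set gives
$$
\int_\sigma\max_{t\le T}|\partial_jF^i_t|\ \ge\ \nu(\sigma)e^{\kappa T}-1 .
$$
By Fubini's theorem, almost surely the left side times $e^{-\kappa T/2}$ tends to infinity for almost every segment parallel to $e_j$. Fatou's lemma gives the bound on $G_i(T)$.

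By the law of large numbers there is a constant $\Lambda$ such that almost surely $L_{0,T}\le e^{\Lambda T}$ for large $T$. So the ball of radius $e^{-\Lambda T}$ around a $\nu$-typical point has $\nu$-measure at most $e^{-\kappa T}$. By the mass distribution principle, $\dim_H\operatorname{supp}\nu\ge\kappa/\Lambda$. Proposition~\ref{p.measure}(a) also shows that every set of positive $\nu$-measure has $d^i_\infty$-diameter greater than $M$. Hence $\operatorname{supp}\nu\subset\Sigma_i$.

Hausdorff dimension is a Borel function on compact sets, so Fubini's theorem applies again: almost surely, $\dim_H(\Sigma_i\cap\sigma)\ge\kappa/\Lambda$ for almost every segment. The slicing inequality $\int^*{\mathcal H}^s(\Sigma_i\cap\sigma)\,d\sigma\le C\,{\mathcal H}^{N-1+s}(\Sigma_i)$ \cite[2.10.25]{Fed} now gives $\dim_H\Sigma_i\ge N-1+\kappa/\Lambda$. \epf

Since (H3) holds for $i=j$, these two propositions prove Theorem~\ref{t.general}.

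%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Networks with feedback}

\subsection{The maps that a stimulus can produce}

We return to (\ref{model}). For $i\ne j$, a {\it shear from $j$ to $i$} is a map $x\mapsto x+f(x_j)e_i$ with $f$ smooth and periodic. The next result explains why the strengths of the couplings do not matter.

\begin{proposition}\label{p.control}
Assume {\rm(A)}. Then {\rm(H1)} holds. If $i\neq j$ and there is a directed path from $j$ to $i$, then $\cS$ contains every shear from $j$ to $i$.
\end{proposition}

\pf We use the saturation method of Jurdjevic and Kupka; see \cite{Jur}. Let $\cC$ be the set of smooth vector fields $V$ on $\T^N$ such that $e^{tV}\in\cS$ for all $t\ge0$, and let $\cE=\cC\cap(-\cC)$. By the Trotter formula, $\cC$ is a convex cone. By Gronwall's inequality, it contains every smooth field that is a uniform limit of its elements. It is invariant under conjugation by the flows of elements of $\cE$, and hence $\cE$ is a Lie algebra. The drift $X_0$ of (\ref{model}) lies in $\cC$. The noise fields lie in $\cE$, since $(X_0+uX_k)/|u|\to\pm X_k$ as $u\to\pm\infty$.

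Let $D$ be the set of driven sites. Put
$$
Z_i=z(\theta_i)\partial_i,\qquad Y_j=\sum_{i\ne j}a_{ji}Z_i,\qquad
\fs_i=\operatorname{span}\{\partial_i,\ \cos(2\pi\theta_i)\partial_i,\ \sin(2\pi\theta_i)\partial_i\}.
$$
Then $X_0=\sum_j(\omega_j\partial_j+g(\theta_j)Y_j)$, and $\fs_i$ is a copy of the simple Lie algebra $sl_2(\R)$. In the usual voltage coordinate $v=-\cot\pi\theta_j$ we have
$$
Z_j=\partial_v,\qquad\partial_j=\pi(1+v^2)\partial_v,\qquad\fs_j=\operatorname{span}\{\partial_v,\ v\partial_v,\ v^2\partial_v\}.
$$

\noindent{\it Step 1: $\fs_j\subset\cE$ for $j\in D$.} We know that $\partial_v\in\cE$. The pullback of $X_0$ by $v\mapsto v+s$ is $\pi\omega_j(s^2+2sv)\partial_v$ plus a field on $\T^N$ that is bounded uniformly in $s$. Subtract $\pi\omega_js^2\partial_v$, divide by $|s|$, and let $s\to\pm\infty$. This gives $v\partial_v\in\cE$. The pullback of $X_0$ by $v\mapsto\lambda v$ is $\lambda\pi\omega_jv^2\partial_v$ plus a field that stays bounded as $\lambda\to\infty$. So $v^2\partial_v\in\cC$, and therefore $\partial_j\in\cC$. The time-one map of $\partial_j$ is an integer translation, so $-\partial_j\in\cC$ as well.

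\medskip
\noindent{\it Step 2: $X_0\in\cE$.} Let $X'\in\cC$ be the pullback of $X_0$ by $v\mapsto\lambda v$ at all driven sites, now with $\lambda$ small. At those sites $g$ is replaced by a pulse of the same height whose width tends to $0$ with $\lambda$. The translates $X'(\cdot+s)$, $s\in\T^D$, lie in $\cC$, and so does their average $V$. Since no edge joins two undriven sites,
$$
V=\sum_{i\notin D}\big(\omega_i+c_iz(\theta_i)\big)\partial_i+\sum_{j\in D}\Big(c_j+\sum_{k\notin D}c_{kj}\,g(\theta_k)\Big)\partial_j
$$
with real constants $c_i,c_j,c_{kj}$. For $i\notin D$ we have $c_i\to0$ as $\lambda\to0$, so we may assume $\omega_i+c_iz>0$.

Reparametrize each undriven circle so that it turns at constant speed. Then subtract from each driven phase a sum of periodic functions of single undriven phases, chosen to make its speed constant too. This conjugates the flow of $V$ to a linear flow. Hence $e^{tV}$ is arbitrarily close to an integer translation for arbitrarily large $t$, and $-V\in\cC$.

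For continuous $w$ on $\T^D$ with $|w|\le1$ it follows that
$$
\int w(s)X'(\cdot+s)\,ds=\int(1+w(s))X'(\cdot+s)\,ds-V\ \in\ \cC .
$$
By scaling, this holds for every continuous $w$. Letting $-w$ approximate a point mass at $0$ gives $-X'\in\cC$. Thus $X_0\in\cE$.

\medskip
\noindent{\it Step 3: if $\fs_j\subset\cE$, then $f(\theta_j)Y_j\in\cE$ for all smooth $f$.} The space $\cE$ is invariant under translations of $\theta_j$, so its complexification contains the Fourier components of $X_0$ in $\theta_j$. Write $E_n=\exp(2\pi\sqrt{-1}\,n\theta_j)$. For $n\ge2$ the $n$th component is $\hat g(n)E_nY_j$. Some such $\hat g(n)$ is nonzero, since $g$ is not a trigonometric polynomial. The identity
$$
[E_{\pm1}\partial_j,E_nY_j]=2\pi\sqrt{-1}\,n\,E_{n\pm1}Y_j
$$
then yields $E_nY_j$ for all $n\ge0$, and complex conjugation yields the rest. Uniform approximation finishes the step.

\medskip
\noindent{\it Step 4: $\fs_i\subset\cE$ for $i\notin D$.} Let $\Omega=\sum_{i\notin D}\omega_i\partial_i$. Subtracting from $X_0$ the fields $\omega_j\partial_j+g(\theta_j)Y_j$ for $j\in D$ shows that
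$$
\Omega+\sum_{j\in D}I_jZ_j\in\cE,\qquad\text{where }I_j=\sum_{k\notin D}a_{kj}\,g(\theta_k).
$$
Its bracket with $v\partial_v$ at site $j$ is $\pm I_jZ_j$. Hence $\Omega\in\cE$. For $j\in D$, Steps 1 and 3 give $Y_j^0=\sum_{i\notin D}a_{ji}Z_i\in\cE$. For $n\ge1$,
\begin{equation}\label{vdm}
(\operatorname{ad}\Omega)^{2n}\,Y^0_j=-\frac1{2\pi}\sum_{i\notin D}a_{ji}\,(-4\pi^2\omega_i^2)^n\cos(2\pi\theta_i)\,\partial_i .
\end{equation}
The numbers $\omega_i^2$ in this sum are distinct and nonzero. Linear combinations of these fields therefore give $\cos(2\pi\theta_i)\partial_i$ whenever $a_{ji}\ne0$, and by (A) every undriven $i$ occurs for some $j$. A bracket with $\Omega$ gives $\sin(2\pi\theta_i)\partial_i$, and the bracket of these two gives $\partial_i$.

\medskip
\noindent{\it Step 5: shears.} Step 3 now applies to every $j$. If $j\to i$, then $[\partial_i,f(\theta_j)Y_j]=a_{ji}f(\theta_j)z'(\theta_i)\partial_i$. Since $\fs_i$ is simple, further brackets with $\fs_i$ give
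\begin{equation}\label{edge}
f(\theta_j)\,\fs_i\subset\cE\quad\text{for all smooth }f .
\end{equation}
Suppose that $j,k,i$ are distinct and that (\ref{edge}) holds for the pairs $(j,k)$ and $(k,i)$. For $V\in\fs_i$, $f=f(\theta_j)$ and $\vartheta=2\pi\theta_k$,
$$
[f\cos\vartheta\,\partial_k,\ \sin\vartheta\,V]-[f\sin\vartheta\,\partial_k,\ \cos\vartheta\,V]=2\pi fV .
$$
So (\ref{edge}) holds for $(j,i)$. By induction along a simple path, $f(\theta_j)\partial_i\in\cE$ whenever $i\ne j$ can be reached from $j$. The time-one map of this field is the required shear.

\medskip
\noindent{\it Step 6: {\rm(H1)}.} All translations lie in $\cS$, so all orbits are dense. Take an open set on which $z(\theta_j)g'(\theta_j)\ne0$ for every $j\in D$. On this set, let $\mathcal M$ consist of the combinations, with smooth coefficients, of elements of the Lie algebra in (H1). It is again a Lie algebra stable under $[X_0,\cdot\,]$. For $j\in D$ it contains $\partial_j$, and hence $[\partial_j,X_0]$, which equals $g'(\theta_j)Y^0_j$ modulo the fields $\partial_k$, $k\in D$. So $Y_j^0\in\mathcal M$, and consequently $X_0-\Omega\in\mathcal M$. Thus $\mathcal M$ is stable under $\operatorname{ad}\Omega$. The argument following (\ref{vdm}) now gives $\partial_i\in\mathcal M$ for the undriven sites too. \epf

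\subsection{Production in a loop and propagation downstream}

\pf[Proof of Theorems~\ref{t.count}(a) and~\ref{t.sens}(a)] Every cycle has at least two sites. So we can choose $j\neq i$ on a cycle in $U(i)$, and another site $k\ne j$ on the same cycle; possibly $k=i$. By Proposition~\ref{p.control}, (H1) holds, and $\cS$ contains the shears from $j$ to $k$, from $k$ to $j$, and from $j$ to $i$. By Proposition~\ref{p.conseq}, it remains to check (H2) and (H3).

Let $x_j-y_j\in\frac12+\Z$. A shear from $j$ to $k$ makes $x_k-y_k\notin\Z$. A shear from $k$ to $j$ then makes $y_j-x_j$ as large as we please. This is (H2).

For (H3), let $\hgt(\gamma)>K\ge K_*+1$. Then $x_j$ ranges over an interval of length at least $2$ on $\gamma$. For some integer $m$ there are subarcs $\alpha$ and $\beta$ on which $x_j$ stays in $[m,m+\frac18]$ and $[m+\frac12,m+\frac58]$ respectively, running from one end of the interval to the other. Let $\phi\in\cS$ be the result of applying the following three shears in order.
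\begin{itemize}
\item[(i)] Add $f_1(x_j)$ to $x_k$. Here $|f_1|\le1$, and $f_1$ changes by $\pm2$ across each of the two intervals. Choose the two signs so that afterwards $x_k$ differs by at least $2$ between the endpoints of $\alpha$, and likewise for $\beta$.
\item[(ii)] Add $f_2(x_j)$ to $x_i$, where $f_2=0$ on the first interval and $f_2=2M+5$ on the second.
\item[(iii)] Add $f_3(x_k)$ to $x_j$, where $f_3(0)=0$ and $f_3(\frac12)=K+K_*+2$.
\end{itemize}
Only the two signs depend on $\gamma$, so four maps $\phi$ suffice for all arcs. By the support theorem there are $q$ and $t_*$ such that, for each of the four and a suitable $t\le t_*$, the map $F_t$ is uniformly within $1$ of an integer translate of $\phi$ with probability at least $q$. We show that $\{\alpha,\beta\}$ is a $(t,K)$-family on this event.

Just before (iii), $x_k$ takes all values mod $1$ on each subarc. So on each of $F_t\alpha$ and $F_t\beta$, the range of $x_j$ has length at least $K+K_*-\frac18$, and the height exceeds $K$. For $x\in\alpha$ and $y\in\beta$,
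$$
\big(F^i_t(y)-F^i_t(x)\big)-(y_i-x_i)\ \ge\ (2M+5)-2-2\ >\ 2M ,
$$
where one loss of $2$ allows for (i) in case $k=i$, and the other for the approximation. So the $i$th coordinates differ by more than $M$ at time $0$ or at time $t$. This is (H3). \epf

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Acyclic networks}

If $i$ is not downstream from a cycle, we may replace the network by the subsystem $U(i)$. This leaves $R_i$ and $G_i$ unchanged, and removes a torus factor from $\Sigma_i$. So we suppose that the network is acyclic. As in \cite[Sect.~3.1]{LSY2}, we number the sites so that edges go from smaller to larger indices. The first $k$ sites then form a skew product over the first $k-1$.

\subsection{Zero entropy}

The next proposition, together with (\ref{RCov}), completes the proof of Theorem~\ref{t.count}. It does not need (A). Its proof is a random version of Bowen's estimate for the entropy of an extension \cite[Theorem~17]{Bow}.

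\begin{proposition}
Every acyclic network (\ref{model}) has $\htop=0$.
\end{proposition}

\pf Let $\Cov_k(T,\delta)$ be the covering number for the first $k$ sites, and let $h_k(\delta)$ be its growth rate. We have $h_0=0$. Assume that $h_{k-1}$ vanishes identically. Fix $\delta>0$, an integer $n$, and a small $\delta'>0$.

Consider a circle $\{y\}\times S^1$ with $y\in\T^{k-1}$. For each $m=0,\dots,n-1$, its image at time $m$ is another such circle. Cut that image into $\lceil2L_{m,m+1}/\delta\rceil$ equal pieces, and pull all the cut points back to time $0$. This divides $\{y\}\times S^1$ into at most
$$
\Phi=\sum_{m<n}\lceil2L_{m,m+1}/\delta\rceil
$$
pieces, whose images have diameter at most $\delta/2$ throughout $[0,n]$.

A set $B\subset\T^{k-1}$ of diameter at most $\delta'$ can be divided into at most $\Psi=\lceil4\delta'L_{0,n}/\delta\rceil^N$ parts of diameter at most $\delta/(4L_{0,n})$. Use one circle for each part. Then $B\times S^1$ is covered by $\Phi\Psi$ sets whose images have diameter at most $\delta$ throughout $[0,n]$.

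Apply this in successive time blocks of length $n$, to the images of the sets in an optimal $\delta'$-cover for the first $k-1$ sites. By the law of large numbers,
$$
h_k(\delta)\le h_{k-1}(\delta')+\tfrac1n\,\E\log\Phi+\tfrac1n\,\E\log\Psi .
$$
The first term is zero. The last tends to zero with $\delta'$, by dominated convergence. By Jensen's inequality, $\E\log\Phi\le\log(Cn)$ with $C$ depending on $\delta$. Letting $\delta'\to0$ and then $n\to\infty$ gives $h_k(\delta)=0$. \epf

\subsection{Polynomial sensitivity}

We begin with one driven oscillator and a prescribed input:
$$
d\theta=\big(\omega+z(\theta)I(t)\big)dt+\eps z(\theta)\circ dW,\qquad\eps\ne0 .
$$
Let $J_t=\partial\theta_t/\partial\theta_0>0$. Fix a bound $A$, and let $\mu_p(t)$ be the supremum of $\E J_t^p$ over all $\theta_0$ and all continuous deterministic inputs with $|I|\le A$. This is a locally bounded, submultiplicative function of $t$.

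\begin{lemma}\label{l.single}
For $0<p\le1$ we have $\mu_p(t)\le Ce^{-c_pt}$, where $c_1=0$ and $c_p>0$ for $p<1$.
\end{lemma}

\pf Let $\E_0$ refer to the oscillator with $I=0$. By Girsanov's theorem and the Cauchy--Schwarz inequality, any functional $f\ge0$ of the flow on $[0,1]$ satisfies
\begin{equation}\label{girs}
\E f\le C(\E_0f^2)^{1/2},\qquad\E_0f\le C(\E f^2)^{1/2}.
\end{equation}
For $I=0$ the time-one transition density is bounded, by H\"ormander's theorem, because $z$, $z'$ and $z''$ have no common zero.

For $t\ge1$, let $\varphi(\theta)$ be the expected derivative at $\theta$ of the flow from time $1$ to time $t$. Then $\varphi\le\mu_1(t-1)$. Also $\int\varphi=1$, since the flow consists of circle diffeomorphisms. Hence
$$
\E J_t=\E\big[J_1\varphi(\theta_1)\big]\le C\big(\E\varphi(\theta_1)^2\big)^{1/2}\le C\Big(\int\varphi^4\Big)^{1/4}\le C\mu_1(t-1)^{3/4}.
$$
It follows that $\mu_1$ is bounded.

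Next we claim that $\P(J_1<\eta)\ge q(\eta)>0$ for every $\eta>0$, uniformly in $\theta_0$ and $I$. By (\ref{girs}), the support theorem for $(\theta,J)$, and compactness, it is enough to find for $I=0$ and each $\theta_0$ a control that makes $J_1$ small. Let the oscillator rotate freely, except for one short impulse $v\mapsto v+s$ at a moment when $\theta\ne0$. The derivative of this impulse in the coordinate $\theta$ is $(1+v^2)/(1+(v+s)^2)$, which tends to $0$ as $s\to\infty$. This proves the claim.

Let $\zeta$ be the first integer time at which $J<\eta$. For any $B>0$,
$$
q(\eta/B)\,\P(\zeta>n,\ J_n\le B)\le\P(\zeta=n+1),\qquad\P(J_n>B)\le C/B .
$$
Averaging over $n<T$, for an integer $T$, gives $\P(\zeta>T)\le C/B+1/(q(\eta/B)T)$. So $\P(\zeta>T)\to0$ uniformly. For $p<1$, the Markov property at $\zeta$ and H\"older's inequality give
$$
\E J_T^p\le(C\eta)^p+C\,\P(\zeta>T)^{1-p}.
$$
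Choosing $\eta$ small and then $T$ large makes $\mu_p(T)<1$. Submultiplicativity finishes the proof. \epf

The next lemma holds for any flow of the form (\ref{sde}).

\begin{lemma}\label{l.box}
Suppose that $\sup_x\E\|DF_n(x)\|^p\le\frac14$ for some $n\ge1$ and $p\in(0,1)$. Then $\lmax<0$, and almost surely $\overline\dim_B\,\Sigma_i\le N-p$ for every $i$.
\end{lemma}

\pf The Markov property gives $\E\|DF_{mn}(x)\|^p\le4^{-m}$, so $\lmax<0$.

Let $\Lambda_m$ be the supremum norm of the second derivative of $F_{mn,(m+1)n}$. The image at time $mn$ of the open ball $B(x,\delta)$ lies in $B(F_{mn}x,r_m)$, where $r_0=\delta$ and
$$
r_{m+1}=r_m\big(\|DF_{mn,(m+1)n}(F_{mn}x)\|+r_m\Lambda_m\big).
$$
Choose $r_*>0$ with $\E(r_*\Lambda_0)^p\le\frac14$, and let $\zeta$ be the first $m$ with $r_m>r_*$. By induction, $\E[r_m^p;\,m\le\zeta]\le2^{-m}\delta^p$.

If $B(x,\delta)$ meets $\Sigma_i$, then for some finite $m\le\zeta$ either $r_m>r_*$ or $2r_mL_{mn,(m+1)n}>1$. By Markov's inequality, this has probability at most $C\delta^p$. In a cover of $\T^N$ by $O(\delta^{-N})$ such balls, the expected number that meet $\Sigma_i$ is therefore $O(\delta^{p-N})$. The Borel--Cantelli lemma along dyadic $\delta$ gives the dimension bound. \epf

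\pf[Proof of Theorem~\ref{t.sens}(b)] All sites are now driven. Fix $x$, and let $A^{(l)}=DF_{l,l+1}(F_lx)$. Let $J_k(l,n)$ be the $k$th diagonal entry of the triangular matrix $DF_{l,n}(F_lx)$. By the chain rule,
$$
\nabla F^k_n=J_k(0,n)\,e_k+\sum_{l<n}J_k(l+1,n)\sum_{j\in U(k)\setminus\{k\}}A^{(l)}_{kj}\,\nabla F^j_l .
$$
Condition on all the noise up to time $l+1$, and on the entire noise at the sites of $U(k)\setminus\{k\}$. Since there is no cycle, this determines the input to site $k$ for all time, and leaves the later increments of $W_k$ Brownian. By Lemma~\ref{l.single}, the conditional mean of $J_k(l+1,n)^p$ is at most $Ce^{-c_p(n-l)}$, where $c_p$ is the smallest of the constants for the different sites. The term $J_k(0,n)$ is treated in the same way. Given the noise up to time $l$, the mean of $\|A^{(l)}\|^p$ is bounded.

For $j\in U(k)\setminus\{k\}$ we have $m(j)\le m(k)-1$. Induction on $k$ therefore gives, uniformly in $x$,
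\begin{equation}\label{moments}
\E|\nabla F^k_n(x)|^p\le C(1+n)^{m(k)}e^{-c_pn},\qquad0<p\le1 .
\end{equation}
Now $\max_{t\le T}|\nabla F^i_t|\le C\sum_{n\le T}L_{n,n+1}\|DF_n\|$, and $m(k)\le m(i)$ for $k\in U(i)$. So the case $p=1$ gives the bound on $\E G_i(T)$. For each $p<1$, (\ref{moments}) gives the hypothesis of Lemma~\ref{l.box}. Letting $p\to1$ gives the bound on the dimension. \epf

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Illustrative examples}

Our first example shows that positive entropy and a negative Lyapunov exponent coexist for every wiring graph with a cycle.

\begin{corollary}\label{c.weak}
Fix the frequencies, nonzero stimulus amplitudes at all sites, and $p\in(0,1)$. If all $|a_{ji}|$ are small enough, then $\lmax<0$. If in addition site $i$ is downstream from a cycle, then $\htop>0$, and almost surely
$$
N-1<\dim_H\Sigma_i\le N-p .
$$
\end{corollary}

\pf When all couplings vanish, (\ref{moments}) gives an $n$ with $\sup_x\E\|DF_n(x)\|^p\le\frac18$. This expectation is jointly continuous in $x$ and the couplings. So Lemma~\ref{l.box} applies when the couplings are small. The lower bounds come from Theorems~\ref{t.count} and~\ref{t.sens}(a). \epf

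\noindent{\bf The two-cell module.} Let $N=2$, $\eps_1\ne0$ and $\eps_2=0$, as in \cite{LSY1}. If $a_{12}a_{21}\ne0$, then (A) holds and there is a cycle. Otherwise the network is acyclic. So $\htop>0$ exactly when $a_{12}a_{21}\neq0$. The simulations of \cite{LSY1,LSY2} divide this part of the parameter plane into reliable and unreliable regions. In all of them, each cell has exponentially many responses to almost every stimulus.

\bigskip
\noindent{\bf The nine-cell network.} The network of \cite[Sect.~7]{LSY2} has one loop, formed by cells 4 and 7. Of its three outputs, sites 8 and 9 are downstream from the loop and site 6 is not. Add independent stimuli of arbitrarily small amplitude at the undriven cells. Then site 6 has subexponentially many responses, and its expected mean sensitivity grows at most polynomially. At sites 8 and 9 the number of responses and the mean sensitivity grow exponentially, for all nonzero values of $a_{47}$ and $a_{74}$.

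\section*{Conclusions}
\addcontentsline{toc}{section}{Conclusions}

For networks (\ref{model}) in which every oscillator has its own independent stimulus, we have proved the following, for all coupling strengths and positive frequencies.

\begin{enumerate}
\item {\it The topological entropy is positive exactly when the wiring graph has a cycle.}
\item {\it The sites with exponentially many responses are exactly those on or downstream from a cycle.}
\item {\it At these sites, and only at these, the mean sensitivity grows exponentially and the sensitive set has dimension greater than $N-1$.}
\end{enumerate}

Items 1 and 2, and the lower bounds in item 3, hold under the weaker assumption (A). Some assumption on the stimuli is needed, since an undriven two-cell loop is a flow on a surface and has zero entropy. We have not treated rings of three or more cells with a single input, which fall outside (A). The rate $\kappa$ comes from compactness arguments, and we have no formula for it. Finally, a cycle does not determine the sign of $\lmax$: by Corollary~\ref{c.weak}, all three conclusions for networks with cycles are compatible with $\lmax<0$.

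\begin{thebibliography}{99}

\bibitem{BHMMW} J. Bowden, S. Hensel, K. Mann, E. Militon and R. Webb. Rotation sets and actions on curves. arXiv:2104.11217.

\bibitem{Bow} R. Bowen. Entropy for group endomorphisms and homogeneous spaces. {\it Trans. Amer. Math. Soc.} 153:401--414, 1971.

\bibitem{CSS} M. Cranston, M. Scheutzow and D. Steinsaltz. Linear expansion of isotropic Brownian flows. {\it Electron. Comm. Probab.} 4:91--101, 1999.

\bibitem{DKK} D. Dolgopyat, V. Kaloshin and L. Koralov. A limit shape theorem for periodic stochastic dispersion. {\it Comm. Pure Appl. Math.} 57:1127--1158, 2004.

\bibitem{Fed} H. Federer. {\it Geometric Measure Theory}. Springer, 1969.

\bibitem{FT} C. Freijo and F. Tal. Rotation sets for random compositions of $\T^2$ homeomorphisms. arXiv:2510.11989.

\bibitem{GMOY} C. Grebogi, S. W. McDonald, E. Ott and J. A. Yorke. Final state sensitivity: an obstruction to predictability. {\it Phys. Lett. A} 99:415--418, 1983.

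\bibitem{Hor} L. H\"ormander. Hypoelliptic second order differential equations. {\it Acta Math.} 119:147--171, 1967.

\bibitem{Jur} V. Jurdjevic. {\it Geometric Control Theory}. Cambridge University Press, 1997.

\bibitem{Kun} H. Kunita. {\it Stochastic Flows and Stochastic Differential Equations}. Cambridge University Press, 1990.

\bibitem{LY} F. Ledrappier and L.-S. Young. Entropy formula for random transformations. {\it Probab. Theory Related Fields} 80:217--240, 1988.

\bibitem{LeJan} Y. Le Jan. \'Equilibre statistique pour les produits de diff\'eomorphismes al\'eatoires ind\'ependants. {\it Ann. Inst. H. Poincar\'e Probab. Statist.} 23:111--120, 1987.

\bibitem{LLR} Z. Li, S. Lloyd and S. Roma\~na. Rotation sets and topological entropy for random circle endomorphisms. arXiv:2606.16498.

\bibitem{LSY1} K. K. Lin, E. Shea-Brown and L.-S. Young. Reliability of coupled oscillators I: two-oscillator systems. arXiv:0708.3061.

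\bibitem{LSY2} K. K. Lin, E. Shea-Brown and L.-S. Young. Reliability of coupled oscillators II: larger networks. arXiv:0708.3063.

\bibitem{LM} J. Llibre and R. S. MacKay. Rotation vectors and entropy for homeomorphisms of the torus isotopic to the identity. {\it Ergodic Theory Dynam. Systems} 11:115--128, 1991.

\bibitem{MW} M. Monteforte and F. Wolf. Dynamic flux tubes form reservoirs of stability in neuronal circuits. {\it Phys. Rev. X} 2:041007, 2012.

\bibitem{SS} M. Scheutzow and D. Steinsaltz. Chasing balls through martingale fields. {\it Ann. Probab.} 30:2046--2080, 2002.

\end{thebibliography}

\end{document}
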